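\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,tabularx}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Cb}{\overline{C}}
\newcommand{\ub}{\overline{u}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact decay rates and critical feedback gains for a nonlinear dispersed flow reactor model with boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an isothermal dispersed flow tubular reactor with a reaction of order $n>0$. The inlet concentration is governed by a proportional feedback with gain $\alpha\in\mathbb R$, either linear or clipped at zero. Let $\Cb$ be the steady state for a feed $\ub>0$. For nonnegative square-integrable initial concentrations, we prove that $\Cb$ is globally exponentially stable if and only if $\alpha<\ub/\Cb(0)$ when $n\geqslant1$, and if and only if $\alpha<1$ when $n<1$. The best global decay rate is found in each case. We also determine all gains that give local exponential stability and, for these gains, the first term in the large-time expansion of every solution converging to $\Cb$. Steady states with a dead zone, whose linearization is singular, are included. For them we obtain the corresponding expansion of the edge of the dead zone.
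\end{abstract}

\noindent\textbf{Novelty statement.}
\begin{itemize}
\item The gain conditions for local and for global exponential stability are necessary and sufficient. They hold for all reaction orders and all positive values of the physical parameters.
\item The optimal local and global decay rates are identified. They differ when $n<1$.
\item Exact asymptotics of convergent solutions and of their free boundaries are proved in the presence of a dead zone.
\end{itemize}

\section{Introduction}

A simple way to regulate a tubular reactor is to adjust its feed in proportion to the concentration error measured at the inlet. One then needs to know which gains stabilize the operating regime and how fast perturbations die out. We answer both questions for the isothermal dispersed flow tubular reactor (DFTR) with a reaction ``$A\to$ product'' of order $n>0$.

Well-posedness and stability of non-isothermal models with first-order kinetics were treated in \cite{Laab,Hastir}. For the model considered here, Yevgenieva, Zuyev and Benner \cite[Theorem 4.3]{YZB} proved exponential stability for gains $\alpha\in[0,\frac12]$, with the rate $v^2/(16D)$. Here $v$ is the flow velocity and $D$ is the dispersion coefficient. They asked whether this rate is sharp and noted that it does not reflect the kinetics or the gain.

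The strongest subsequent result known to us is due to Yevgenieva, Zuyev, Prieur and Benner \cite[Theorem 2.2]{YZPB}. It gives the rate $\mu(\alpha)$, the principal eigenvalue of the operator \emph{without reaction}. It assumes that $n>1$, that $\alpha<1$, and that the feed and the initial concentration are below an explicit bound. The case $\alpha=1$ is left open there.

We remove these restrictions and find the exact thresholds and rates. Let $\alpha_0=\ub/\Cb(0)>1$. Let $\lambda(\alpha)>\mu(\alpha)$ be the principal eigenvalue of the linearization at $\Cb$, and let $\alpha_1$ be its unique zero. For the linear feedback and nonnegative initial concentrations in $L^2$, our results are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
order & global exp.\ stability iff & best global rate & local exp.\ stability iff\\
\hline
$n>1$ & $\alpha<\alpha_0$ & $\lambda(\alpha)$ & $\alpha<\alpha_1$, where $\alpha_1>\alpha_0$\\
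$n=1$ & $\alpha<\alpha_0$ & $\lambda(\alpha)=\mu(\alpha)+k$ & $\alpha<\alpha_1=\alpha_0$\\
$n<1$ & $\alpha<1$ & $\mu(\alpha)$ & $\alpha<\alpha_1$, where $1<\alpha_1<\alpha_0$\\
\hline
\end{tabular}
\end{center}
Here $k$ is the reaction rate constant. For $\alpha<\alpha_1$ and every $n$, the best local rate is $\lambda(\alpha)$.

The main difficulty occurs for $n<1$. The reactant may then be used up before the outlet, leaving a dead zone. The reaction term is not Lipschitz there, and the linearized potential is unbounded at the edge of the zone and infinite inside it. For the heat equation with strong absorption, the formation of dead zones was studied in \cite{BS}, and exponential convergence to stationary profiles in \cite{RT,FGW}. Eigenvalue problems with such singular potentials were analyzed in \cite{DH}. To our knowledge, the expansions of Theorems~\ref{th_loc} and~\ref{th_front} are new for steady states with a dead zone.

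Several tools are borrowed. The weight $e^{-vx/D}$ and the energy estimate with the rate $\mu(\alpha)$ come from \cite{YZPB}. When $\Cb$ is strictly positive, the local theory is a case of the classical principle of linearized stability \cite[Section 5.1]{Henry}. Viewing a positive steady state as a principal eigenfunction is a standard device for sublinear problems, cf.\ \cite{BO}. Our barriers for the free boundary follow the sub- and supersolution approach of \cite{BS,RT}.

\section{Basic notations and auxiliary results}

The positive parameters $D,v,k,l,n,\ub$ are fixed throughout.

\medskip
\noindent\textbf{Basic notations}

\smallskip
\noindent
\begin{tabularx}{\textwidth}{rX}
$\rho(x)$ & $:=e^{-vx/D}$;\\
$X$ & the space $L^2(0,l)$ with the product $\ip yz=\int_0^l\rho\,yz\,dx$ and the norm $\|\cdot\|$;\\
$V$ & the space $H^1(0,l)$ with $\|z\|_V^2=\|z\|^2+\|z'\|^2$;\\
$\|\cdot\|_\infty$ & the norm of $L^\infty(0,l)$;\\
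$a_\alpha(y,z)$ & $:=D\ip{y'}{z'}+v(1-\alpha)y(0)z(0)$ for $y,z\in V$;\\
$s^+$ & $:=\max\{s,0\}$;\\
$K$ & a positive constant that may change from line to line and depends only on the parameters and on $\alpha$, unless stated otherwise.
\end{tabularx}

\medskip
The norm of $X$ is equivalent to the usual one and to the weighted norm of \cite{YZB}, so decay rates are the same in all three. We use the inequality
\begin{equation}\label{agmon}
\|z\|_\infty^2\leqslant K\|z\|\,\|z\|_V,\qquad z\in V.
\end{equation}
It implies that, for some $\kappa=\kappa(\alpha)>0$,
\begin{equation}\label{coerc}
a_\alpha(z,z)+\kappa\|z\|^2\geqslant a_{|\alpha|}(z,z)+\kappa\|z\|^2\geqslant K^{-1}\|z\|_V^2 .
\end{equation}

\begin{theorem}[{\cite[Chapter III]{Brezis}}]\label{th_br}
Let $\Psi:X\to[0,\infty]$ be convex and lower semicontinuous with dense domain, and let $\kappa\geqslant0$. For each $w_0\in X$ there is a unique $w\in C([0,\infty);X)\cap H^1_{\rm loc}((0,\infty);X)$ such that $w(0)=w_0$ and $\kappa w-\dot w\in\partial\Psi(w)$ for a.e.\ $t>0$. The function $\Psi(w(t))-\frac\kappa2\|w(t)\|^2$ is finite and nonincreasing for $t>0$.
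\end{theorem}

\begin{theorem}[Sturm--Liouville theory, see \cite{Zettl}]\label{th_sl}
For $b\in C[0,l]$, the minimum
\[
\Lambda(\alpha,b)=\min\{a_\alpha(z,z)+\ip{bz}{z}:\ z\in V,\ \|z\|=1\}
\]
is attained only at $\pm\psi$, where $\psi\in C^2[0,l]$ is positive on $[0,l]$ and
\[
a_\alpha(\psi,z)+\ip{b\psi}{z}=\Lambda(\alpha,b)\ip\psi z\qquad\forall z\in V.
\]
\end{theorem}

Using $\psi$ as a trial function gives
\begin{equation}\label{mono}
\Lambda(\alpha',b)\leqslant\Lambda(\alpha,b)-v(\alpha'-\alpha)\psi(0)^2,
\end{equation}
so $\Lambda$ is strictly decreasing in $\alpha$. We put $\mu(\alpha)=\Lambda(\alpha,0)$. Since $\mu(1)=0$, the sign of $\mu(\alpha)$ is that of $1-\alpha$.

\section{Description of the model}

The concentration $C(x,t)$ of the reactant obeys
\begin{equation}\label{model}
\begin{aligned}
&C_t=DC_{xx}-vC_x-f(C),\qquad 0<x<l,\ t>0,\\
&C(0,t)=u(t)+\tfrac Dv\,C_x(0,t),\qquad C_x(l,t)=0,
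\end{aligned}
\end{equation}
where $u$ is the feed concentration and $f(s)=k|s|^n\sgn s$. Thus $f(C)=kC^n$ for $C\geqslant0$. The reaction term is not saturated.

\begin{lemma}\label{lem_ss}
For $u\equiv\ub$, problem \eqref{model} has a unique steady state $\Cb\in C^2[0,l]$. It is nonnegative, nonincreasing and convex, and $0<\Cb(0)<\ub$. Put
\[
x_*=\sup\{x:\Cb(x)>0\},\qquad p=-\Cb'.
\]
Then $p>0$ on $[0,x_*)$ and $0\leqslant D\Cb''\leqslant k\Cb^n$. If $\Cb(l)=0$, then $n<1$ and, for some $L>0$,
\begin{equation}\label{flat}
\Cb(x)^{(1-n)/2}\leqslant L\,(x_*-x)^+ .
\end{equation}
\end{lemma}

\begin{proof}
Steady states are the solutions of
\begin{equation}\label{ss}
a_0(\Cb,z)+\ip{f(\Cb)}{z}=v\ub\,z(0)\qquad\forall z\in V.
\end{equation}
These are the critical points of $\frac12a_0(y,y)+\frac k{n+1}\int_0^l\rho|y|^{n+1}dx-v\ub\,y(0)$. This functional is strictly convex and coercive on $V$, and it does not increase when $y$ is replaced by $|y|$. Hence $\Cb$ exists, is unique, and is nonnegative. It is nonzero by \eqref{ss} and belongs to $C^2[0,l]$ by the equation.

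Integrating $D(\rho\Cb')'=\rho k\Cb^n$ gives
\[
D\rho(x)p(x)=\int_x^l\rho\,k\Cb^n\,dy.
\]
So $p\geqslant0$, $p>0$ on $[0,x_*)$, and $\ub-\Cb(0)=Dp(0)/v>0$. Bounding $\Cb(y)$ by $\Cb(x)$ in the integral yields $vp\leqslant k\Cb^n$. Therefore $D\Cb''=k\Cb^n-vp\in[0,k\Cb^n]$.

Let $\Cb(l)=0$. For $n\geqslant1$, uniqueness for the Cauchy problem at $x=l$ would give $\Cb\equiv0$, so $n<1$. Multiplying $D\Cb''\leqslant k\Cb^n$ by $p$ and integrating over $(x,l)$, we get $\frac D2p^2\leqslant\frac k{n+1}\Cb^{n+1}$. Thus $\Cb^{(1-n)/2}$ has a bounded derivative on $[0,x_*)$, which proves \eqref{flat}.
\end{proof}

We call $\Cb$ \emph{regular} if $\Cb(l)>0$, and \emph{degenerate} otherwise. If $x_*<l$, the interval $[x_*,l]$ is the \emph{dead zone}.

\begin{remark}\label{rem_dz}
Let $n<1$ and $\beta=2/(1-n)$. A dead zone exists whenever $k\ub^{\,n-1}l^2>D\beta(\beta-1)+v\beta l$. Indeed, this inequality still holds with $l$ replaced by some $l_1<l$. Then $\ub\,((1-x/l_1)^+)^\beta$ is a supersolution of \eqref{ss}, so $x_*\leqslant l_1$.
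\end{remark}

Let $w=C-\Cb$. We close the loop by $u(t)=\ub+g(w(0,t))$, where $\alpha\in\mathbb R$ and
\begin{equation}\label{laws}
g(s)=\alpha s\quad\text{(linear law)}\qquad\text{or}\qquad g(s)=\max\{\alpha s,-\ub\}\quad\text{(clipped law)}.
\end{equation}
The linear law is the one analyzed in \cite{YZB,YZPB}. The clipped law keeps the feed nonnegative. Define
\[
\alpha_0=\frac{\ub}{\Cb(0)}>1,\qquad
\hat\alpha=\begin{cases}\alpha&\text{for the linear law},\\ \alpha^+&\text{for the clipped law}.\end{cases}
\]
The two laws agree on nonnegative concentrations if $0\leqslant\alpha\leqslant\alpha_0$. Both are Lipschitz with constant $|\alpha|$, and both satisfy
\begin{equation}\label{gprop}
g(s)=\alpha s\ \text{ if }|\alpha s|\leqslant\ub,\qquad sg(s)\leqslant\hat\alpha s^2,\qquad g(s)\geqslant\hat\alpha s-\ub\ \text{ if }s\geqslant0.
\end{equation}
All statements below apply to both laws unless one is specified.

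Put $N(x,s)=f(\Cb(x)+s)-f(\Cb(x))$, and write $N(w)$ for $N(\cdot,w(\cdot))$. Multiplying the equation for $w$ by $\rho z$ and integrating by parts leads to
\begin{equation}\label{weak}
\ip{\dot w}{z}+a_0(w,z)+\ip{N(w)}{z}=v\,g(w(0,t))\,z(0)\qquad\forall z\in V.
\end{equation}

\begin{definition}
A \emph{solution} is a function $w\in C([0,\infty);X)\cap H^1_{\rm loc}((0,\infty);X)$ that belongs to $V$ and satisfies \eqref{weak} for a.e.\ $t>0$. We write $w(t)=w(\cdot,t)$ and $w_0=w(0)$. The initial function $w_0\in X$ is \emph{admissible} if $w_0\geqslant-\Cb$. The steady state is \emph{globally exponentially stable with rate $\omega>0$} if, for some $K$,
\begin{equation}\label{ges}
\|w(t)\|\leqslant Ke^{-\omega t}\|w_0\|,\qquad t\geqslant0,
\end{equation}
for all admissible $w_0$. It is \emph{locally exponentially stable} if \eqref{ges} holds with some $\omega>0$ for all admissible $w_0$ of sufficiently small norm.
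\end{definition}

\section{Main results}

\subsection{Existence and uniqueness of solutions}

\begin{theorem}\label{th_wp}
For every $\alpha\in\mathbb R$ and $w_0\in X$, there is a unique solution. It has the following properties.
\begin{itemize}
\item[(i)] If $w_0\leqslant\tilde w_0$, then $w(t)\leqslant\tilde w(t)$ for all $t\geqslant0$.
\item[(ii)] For $t\geqslant0$, we have $\|w(t)\|\leqslant e^{\kappa t}\|w_0\|$ and $\|w(t+1)\|_V\leqslant K\|w(t)\|$. For $t\in[0,1]$, we have $\|w(t)\|_\infty\leqslant K\|w_0\|_\infty$.
\item[(iii)] If $w_0$ is admissible, and either $\alpha\leqslant\alpha_0$ or the law is clipped, then $C\geqslant0$ for all $t$. If $\alpha\geqslant\alpha_0$ and $w_0=-\Cb$, then $C\leqslant0$ for all $t$.
\end{itemize}
\end{theorem}

\begin{proof}
For $z\in V$, set
\[
\Psi(z)=\tfrac12a_{|\alpha|}(z,z)+\tfrac\kappa2\|z\|^2+\int_0^l\rho\int_0^{z(x)}N(x,s)\,ds\,dx+v\int_0^{z(0)}(|\alpha|s-g(s))\,ds,
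\]
and let $\Psi=\infty$ on $X\setminus V$. The functions $N(x,s)$ and $|\alpha|s-g(s)$ are nondecreasing in $s$ and vanish at $s=0$. By \eqref{coerc}, $\Psi$ is convex and $\Psi(z)\geqslant K^{-1}\|z\|_V^2$. It is continuously differentiable on $V$, hence lower semicontinuous on $X$, and the inclusion in Theorem~\ref{th_br} is equivalent to \eqref{weak}. This gives existence and uniqueness.

(i) More generally, let $w$ be a subsolution and $\tilde w$ a supersolution. This means that they satisfy \eqref{weak} with $\leqslant$ and $\geqslant$, respectively, for $z\geqslant0$. Testing with $z=(w-\tilde w)^+$ gives
\[
\tfrac12\tfrac d{dt}\|z\|^2\leqslant-a_{|\alpha|}(z,z)\leqslant\kappa\|z\|^2,
\]
so $z$ vanishes if it vanishes initially. The same proof works on an interval $[x_1,l]$ when $w\leqslant\tilde w$ at $x=x_1$: extend $z$ by zero to $[0,x_1]$.

(ii) The first estimate follows by testing \eqref{weak} with $w$. Since $\Psi$ is convex and $\Psi(0)=0$, we have $\Psi(w)\leqslant\ip{\kappa w-\dot w}{w}$, that is,
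\[
\Psi(w)-\tfrac\kappa2\|w\|^2\leqslant\tfrac\kappa2\|w\|^2-\tfrac12\tfrac d{dt}\|w\|^2 .
\]
The left side is nonincreasing in time. Integration over $(t,t+1)$ therefore gives $\Psi(w(t+1))\leqslant K\|w(t)\|^2$, which is the second estimate. For the third, let $\psi>0$ be the eigenfunction for $\mu(|\alpha|)$. Then $\pm Re^{-\mu(|\alpha|)t}\psi$ are a supersolution and a subsolution for every $R\geqslant0$. Take $R=\|w_0\|_\infty/\min\psi$.

(iii) By \eqref{ss}, the left side of \eqref{weak} equals $-v\ub z(0)$ for $w\equiv-\Cb$. Hence $-\Cb$ is a subsolution if $g(-\Cb(0))\geqslant-\ub$, and a supersolution if $g(-\Cb(0))\leqslant-\ub$. These inequalities hold in the two stated cases, respectively.
\end{proof}

\subsection{The linearized problem}

Let $q=kn\Cb^{\,n-1}$. In the degenerate case, we put $q=\infty$ on $[x_*,l]$ and adopt the convention $\infty\cdot0=0$. Define
\begin{equation}\label{lambda}
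Q(z)=a_\alpha(z,z)+\int_0^l\rho\,qz^2dx,\qquad
\lambda=\lambda(\alpha)=\inf\{Q(z):\ z\in V,\ \|z\|=1\}.
\end{equation}
In the degenerate case, \eqref{flat} gives $q\geqslant K^{-1}(x_*-x)^{-2}$ on $[0,x_*)$. So $Q(z)<\infty$ forces $z=0$ on $[x_*,l]$, even if $x_*=l$.

\begin{lemma}\label{lem_eig}
\begin{itemize}
\item[(i)] The infimum in \eqref{lambda} is attained only at $\pm\phi$, where $\phi>0$ on $[0,x_*)$. In the degenerate case, $\eta=\phi/p$ has a limit $\eta_*\in(0,\infty)$ as $x\uparrow x_*$.
\item[(ii)] We have $q\phi\in L^1(0,l)$ and
\begin{equation}\label{eig}
a_\alpha(\phi,z)+\int_0^l\rho\,q\phi z\,dx=\lambda\ip\phi z\qquad\forall z\in V.
\end{equation}
\item[(iii)] Write $z^\perp=z-\ip z\phi\phi$. There is $\chi>0$ such that $Q(z)\geqslant\lambda\|z\|^2+\chi\|z^\perp\|^2$ for all $z\in V$.
\item[(iv)] The function $\lambda(\alpha)$ is concave and strictly decreasing, and $\lambda(\alpha)>\mu(\alpha)$. It has a unique zero $\alpha_1>1$, and $\alpha_1-\alpha_0$ has the sign of $n-1$.
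\end{itemize}
\end{lemma}

\begin{proof}
In the regular case, (i) and (ii) follow from Theorem~\ref{th_sl}. Let $\Cb$ be degenerate. By \eqref{coerc}, a minimizing sequence is bounded in $V$, so a subsequence converges weakly in $V$ and uniformly. By Fatou's lemma, the limit is a minimizer. Variations supported in $[0,x_*)$ show that every minimizer satisfies
\[
D(\rho\phi')'=\rho(q-\lambda)\phi\ \text{ on }[0,x_*),\qquad D\phi'(0)=v(1-\alpha)\phi(0).
\]
It is therefore determined by $\phi(0)$, so it is unique up to sign. As $|\phi|$ is also a minimizer, we may take $\phi\geqslant0$. Uniqueness for the Cauchy problem then gives $\phi>0$ on $[0,x_*)$.

Near $x_*$ we have $q>\lambda$, so $\rho\phi'$ is increasing there. It must be negative, because $\phi>0=\phi(x_*)$. Thus $\phi$ is decreasing and $\phi'$ is bounded near $x_*$.

Differentiating the equation for $\Cb$ gives $D(\rho p')'=\rho qp$ on $[0,x_*)$. Hence the Wronskian $\rho(p\phi'-p'\phi)=\rho p^2\eta'$ has the derivative $-\lambda\rho p\phi/D$. It tends to zero at $x_*$, since $p$ and $p'$ do so by Lemma~\ref{lem_ss}. Consequently,
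\begin{equation}\label{wr}
\rho(x)p(x)^2\eta'(x)=\frac\lambda D\int_x^{x_*}\rho\,p\,\phi\,dy .
\end{equation}
The functions $\rho$, $p$, $\phi$ are nonincreasing near $x_*$, so $|\eta'|\leqslant D^{-1}|\lambda|(x_*-x)\eta$ there. Thus $\log\eta$ has a finite limit at $x_*$, which proves (i).

It follows that $\phi\leqslant Kp$ and that $\phi'=p'\eta+p\eta'\to0$ as $x\uparrow x_*$. Also $q\phi\leqslant Kp\,\Cb^{\,n-1}$, which is integrable on $(0,x_*)$. Integrating the equation for $\phi$ against $z$ over $(0,y)$ and letting $y\uparrow x_*$ proves (ii).

(iii) By the same compactness argument, the infimum $\lambda_2$ of $Q$ over unit vectors orthogonal to $\phi$ is attained. By (i), $\chi:=\lambda_2-\lambda>0$. If $Q(z)<\infty$, then \eqref{eig} gives
\[
Q(z)-\lambda\|z\|^2=Q(z^\perp)-\lambda\|z^\perp\|^2\geqslant\chi\|z^\perp\|^2 .
\]

(iv) As a finite infimum of affine functions, $\lambda(\alpha)$ is concave and continuous. The analogue of \eqref{mono}, with $\phi(0)>0$, shows that it decreases strictly to $-\infty$. Moreover, $\lambda=Q(\phi)>a_\alpha(\phi,\phi)\geqslant\mu(\alpha)$, so $\lambda(1)>0$. Finally, \eqref{ss} can be written as
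\begin{equation}\label{ss0}
a_{\alpha_0}(\Cb,z)+\ip{k\Cb^n}{z}=0\qquad\forall z\in V.
\end{equation}
Let $\alpha=\alpha_0$, and take $z=\phi$ in \eqref{ss0} and $z=\Cb$ in \eqref{eig}. Subtraction gives $\lambda(\alpha_0)\ip\phi\Cb=(n-1)k\ip{\Cb^n}{\phi}$.
\end{proof}

\begin{remark}
In the degenerate case, \eqref{wr} shows that $\phi$ is a multiple of $p$ when $\alpha=\alpha_1$. The boundary condition for $\phi$, together with $Dp'=vp-k\Cb^n$ and $Dp(0)=v(\ub-\Cb(0))$, then gives
\[
\alpha_1=\frac{Dk\,\Cb(0)^n}{v^2\,(\ub-\Cb(0))}.
\]
\end{remark}

In the degenerate case, the nonlinearity is not differentiable at the steady state. The following lemma takes the place of differentiability.

\begin{lemma}\label{lem_key}
There are $\delta_0>0$ and $\gamma\in(0,1)$ such that, for all $\delta\in(0,\delta_0]$ and all $z\in V$ with $\|z\|_\infty\leqslant\delta$,
\begin{gather}
a_\alpha(z,z)+\ip{N(z)}{z}\geqslant(\lambda-K\delta^\gamma)\|z\|^2+\chi\|z^\perp\|^2,\label{keyA}\\
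\bigl|a_\alpha(z,\phi)+\ip{N(z)}{\phi}-\lambda\ip z\phi\bigr|\leqslant K\delta^{1+\gamma}.\label{keyB}
\end{gather}
\end{lemma}

\begin{proof}
In the regular case, $|N(x,s)-q(x)s|\leqslant Ks^2$ for $|s|\leqslant\Cb(l)/2$. Both claims then follow from Lemma~\ref{lem_eig}, with $\gamma=\frac12$.

Let $\Cb$ be degenerate, so that $n<1$. Take $\gamma=\min\{n/2,(1-n)/8\}$ and a small $\delta_0\leqslant1$. For $|s|\leqslant\delta$ we have $sN(x,s)\geqslant q_\delta s^2$, where $q_\delta=kn(\Cb+\delta)^{n-1}$. To obtain \eqref{keyA}, it suffices by homogeneity to show that
\begin{equation}\label{Qd}
Q_\delta(z):=a_\alpha(z,z)+\ip{q_\delta z}{z}\geqslant\lambda-K\delta^\gamma+\chi\|z^\perp\|^2
\end{equation}
for every $z\in V$ with $\|z\|=1$. We may assume that $Q_\delta(z)\leqslant\lambda+\chi$, since otherwise \eqref{Qd} is immediate. Then \eqref{coerc} gives $\|z\|_V^2+\ip{q_\delta z}{z}\leqslant K$.

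Put $\sigma=\delta^{1/2}$, $h=\sigma^{(1-n)/2}$, and $I=\{x:\Cb(x)\leqslant\sigma\}$. By \eqref{flat}, the interval $I$ contains $[x_*-h/L,l]$. On $I$ we have $q_\delta\geqslant kn(2\sigma)^{n-1}\geqslant K^{-1}h^{-2}$, so $\int_Iz^2dx\leqslant Kh^2$. Hence $\tau=\max_I|z|$ satisfies
\[
\tau^2\leqslant\frac1{|I|}\int_Iz^2dx+2\int_I|zz'|\,dx\leqslant Kh .
\]
Let $y=(|z|-\tau)^+\sgn z$. Then $y\in V$, $y=0$ on $I$, $|y|\leqslant|z|$, $|y'|\leqslant|z'|$, and $|y-z|\leqslant\tau$. Outside $I$,
\[
q=(1+\delta/\Cb)^{1-n}q_\delta\leqslant(1+\sigma)q_\delta .
\]
Therefore $Q(y)\leqslant Q_\delta(z)+K(\tau+\sigma)$. On the other hand, Lemma~\ref{lem_eig}(iii) gives
\[
Q(y)\geqslant\lambda\|y\|^2+\chi\|y^\perp\|^2\geqslant\lambda+\chi\|z^\perp\|^2-K\tau .
\]
Since $\tau+\sigma\leqslant K\delta^{(1-n)/8}$, this proves \eqref{Qd}.

Next, $|f(1+s)-f(1)-kns|\leqslant K|s|^{1+\gamma}$ for all real $s$, because the left side is $O(s^2)$ near zero and $O(|s|)$ at infinity. By scaling,
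\[
|N(x,s)-q(x)s|\leqslant K\,\Cb(x)^{n-1-\gamma}|s|^{1+\gamma},\qquad x<x_* .
\]
By \eqref{eig} and $\phi\leqslant Kp$, the left side of \eqref{keyB} is at most
\[
K\delta^{1+\gamma}\int_0^{x_*}p\,\Cb^{\,n-1-\gamma}dx=K\delta^{1+\gamma}\,\frac{\Cb(0)^{n-\gamma}}{n-\gamma}.\qedhere
\]
\end{proof}

\subsection{Local stability and the exact decay rate}

\begin{theorem}\label{th_loc}
The steady state is locally exponentially stable if and only if $\alpha<\alpha_1$. For such $\alpha$, there are $r_0,\varepsilon_0>0$ with the following properties.
\begin{itemize}
\item[(i)] If $\|w_0\|\leqslant r_0$, then $\|w(t)\|\leqslant Ke^{-\lambda t}\|w_0\|$ for all $t\geqslant0$.
\item[(ii)] If $\|w(t)\|\to0$, then there is a number $c=c(w_0)$ such that
\begin{equation}\label{expansion}
\|w(t)-c\,e^{-\lambda t}\phi\|_\infty=O\bigl(e^{-(\lambda+\varepsilon_0)t}\bigr),\qquad t\to\infty.
\end{equation}
\item[(iii)] If, in addition, $w_0$ does not change sign and is not a.e.\ zero on $(0,x_*)$, then $c\neq0$. In particular, the rate in (i) cannot be improved.
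\end{itemize}
\end{theorem}

\begin{proof}
Decrease $\delta_0$ so that $|\alpha|\delta_0\leqslant\ub$. Put $\delta(t)=\|w(t)\|_\infty$ and $M(t)=e^{\lambda t}\ip{w(t)}\phi$. We test \eqref{weak} with $w$ and with $\phi$, and use \eqref{gprop} and Lemma~\ref{lem_key}. At almost every time at which $\delta(t)\leqslant\delta_0$, this gives
\begin{gather}
\tfrac12\tfrac d{dt}\|w\|^2\leqslant-(\lambda-K\delta^\gamma)\|w\|^2-\chi\|w^\perp\|^2,\label{dE}\\
|\dot M|\leqslant Ke^{\lambda t}\delta^{1+\gamma}.\label{dM}
\end{gather}
By \eqref{agmon} and Theorem~\ref{th_wp}(ii), there is also a constant $S$ such that
\begin{equation}\label{smooth}
\delta(t+1)\leqslant S\|w(t)\|,\qquad t\geqslant0.
\end{equation}

\emph{Proof of (i).} Here $\lambda>0$. Decrease $\delta_0$ so that $K\delta_0^\gamma\leqslant\lambda/2$ in \eqref{dE}, and put $r_0=e^{-\kappa}\delta_0/S$. Then $\|w\|\leqslant\delta_0/S$ on $[0,1]$. If this bound holds on $[j-1,j]$, then $\delta\leqslant\delta_0$ on $[j,j+1]$ by \eqref{smooth}. By \eqref{dE}, $\|w\|$ is nonincreasing there, so the bound persists.

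Thus \eqref{dE} holds for a.e.\ $t\geqslant1$, and $\|w(t)\|\leqslant Ke^{-\lambda t/2}\|w_0\|$. By \eqref{smooth}, $\int_1^\infty\delta^\gamma dt\leqslant K$. Applying Gronwall's inequality to \eqref{dE} once more proves (i).

\emph{Proof of (ii).} In this step, constants may depend on $w_0$. The solution enters the ball of radius $r_0$. By (i) and Theorem~\ref{th_wp}(ii), $W=e^{\lambda t}w$ is bounded in $V$ for large $t$. So \eqref{dM} gives $|\dot M|\leqslant Ke^{-\gamma\lambda t}$, and $M(t)=c+O(e^{-\gamma\lambda t})$ for some $c$. Since $\|W^\perp\|^2=\|W\|^2-M^2$, inequality \eqref{dE} yields
\[
\tfrac12\tfrac d{dt}\|W^\perp\|^2\leqslant-\chi\|W^\perp\|^2+Ke^{-\gamma\lambda t}.
\]
Hence $\|W-c\phi\|$ decays exponentially, with an exponent that depends only on $\chi$ and $\gamma\lambda$. As $W-c\phi$ is bounded in $V$, \eqref{agmon} gives \eqref{expansion}.

\emph{Proof of (iii).} If $\|w_0\|_\infty$ is small, then (i), \eqref{smooth} and Theorem~\ref{th_wp}(ii) give $\delta(t)\leqslant Ke^{-\lambda t}\|w_0\|_\infty\leqslant\delta_0$ for all $t\geqslant0$. Integrating \eqref{dM}, we obtain
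\begin{equation}\label{csmall}
|c(w_0)-\ip{w_0}\phi|\leqslant K\|w_0\|_\infty^{1+\gamma}.
\end{equation}
Now let $w_0\geqslant0$ be as in (iii), and put $w_0^s=\min\{w_0,s\}$. As $s\downarrow0$,
\[
s^{-1}\ip{w_0^s}\phi\to\int_{\{w_0>0\}}\rho\,\phi\,dx>0 .
\]
By \eqref{csmall}, $c(w_0^s)>0$ for small $s$. By comparison, $c(w_0)\geqslant c(w_0^s)>0$. For $w_0\leqslant0$, use $\max\{w_0,-s\}$ in the same way.

\emph{Necessity of $\alpha<\alpha_1$.} Let $\lambda\leqslant0$, and suppose that \eqref{ges} holds for small admissible data. For $w_0=s\phi$ with small $s>0$, we get $\delta(t)\leqslant Kse^{-\omega t}$ as above. Then $M(t)\to0$, and \eqref{dM} gives $s=M(0)\leqslant Ks^{1+\gamma}$. This fails for small $s$.
\end{proof}

\subsection{Global exponential stability of the steady state}

\begin{theorem}\label{th_glob}
Define
\[
\alpha_G=\begin{cases}\ub/\Cb(0),&n\geqslant1,\\ 1,&n<1,\end{cases}
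\qquad
\omega_G(\alpha)=\begin{cases}\lambda(\alpha),&n>1,\\ \mu(\hat\alpha)+k,&n=1,\\ \mu(\hat\alpha),&n<1.\end{cases}
\]
\begin{itemize}
\item[(i)] The steady state is globally exponentially stable if and only if $\alpha<\alpha_G$. In that case, \eqref{ges} holds with $\omega=\omega_G(\alpha)$, and one can take $K=1$ if $n\leqslant1$. No larger rate is possible, whatever the constant $K$.
\item[(ii)] All solutions with admissible data tend to zero in $X$ if and only if either $\alpha<\alpha_G$, or $n<1$ and $\alpha=1$. In these cases $\alpha<\alpha_1$, so \eqref{expansion} holds for all admissible data. Moreover, for each $R>0$ there is $K_R$ such that
\begin{equation}\label{semi}
\|w(t)\|\leqslant K_Re^{-\lambda(\alpha)t}\|w_0\|\qquad\text{for admissible $w_0$ with }\|w_0\|\leqslant R.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Testing \eqref{weak} with $w$ and using \eqref{gprop}, we get
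\begin{equation}\label{energy}
\tfrac12\tfrac d{dt}\|w\|^2\leqslant-a_{\hat\alpha}(w,w)-\ip{N(w)}{w}.
\end{equation}

\emph{Step 1: $n\geqslant1$ and $\alpha<\alpha_0$.} By Theorem~\ref{th_wp}(iii), $C\geqslant0$. Hence
\[
wN(w)-k\Cb^{\,n-1}w^2=kC\,(C-\Cb)\,(C^{n-1}-\Cb^{\,n-1})\geqslant0 .
\]
With $\nu(\alpha)=\Lambda(\alpha,k\Cb^{\,n-1})$, inequality \eqref{energy} gives
\begin{equation}\label{nu}
\|w(t)\|\leqslant e^{-\nu(\hat\alpha)t}\|w_0\| .
\end{equation}
Testing \eqref{ss0} with the positive eigenfunction for $\nu(\alpha_0)$ shows that $\nu(\alpha_0)=0$. As $\hat\alpha<\alpha_0$, it follows from \eqref{mono} that $\nu(\hat\alpha)>0$. For $n=1$ we have $\nu=\mu+k$, so \eqref{nu} is the estimate claimed in (i).

\emph{Step 2: $n<1$ and $\alpha\leqslant1$.} Since $wN(w)\geqslant0$, inequality \eqref{energy} gives $\|w(t)\|\leqslant e^{-\mu(\hat\alpha)t}\|w_0\|$ with $\mu(\hat\alpha)\geqslant0$. For $\alpha<1$, this is the estimate claimed in (i).

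If $\|w_0\|\leqslant R$, then $\|w(t)\|_\infty\leqslant SR$ for $t\geqslant1$ by \eqref{smooth}. So $wN(w)\geqslant kn(\ub+SR)^{n-1}w^2$ for $t\geqslant1$. By \eqref{energy}, $\|w\|$ then decays at least at the rate $kn(\ub+SR)^{n-1}$. This includes the case $\alpha=1$.

\emph{Step 3: proof of \eqref{semi}.} In the cases of Steps 1 and 2, Lemma~\ref{lem_eig}(iv) gives $\alpha<\alpha_1$. The norm $\|w\|$ is nonincreasing and falls below $r_0$ by a time $T$ that depends on $w_0$ only through $R$. Applying Theorem~\ref{th_loc}(i) from time $T$ proves \eqref{semi}.

\emph{Step 4: the global rate for $n>1$ and $\alpha<\alpha_0$.} We use the elementary inequality $sN(x,s)\geqslant2^{1-n}k|s|^{n+1}$. Together with \eqref{energy}, \eqref{coerc} and H\"older's inequality, it shows that $y=\|w\|$ satisfies $\dot y\leqslant\kappa y-K^{-1}y^n$. Above a fixed level, this gives $\dot y\leqslant-(2K)^{-1}y^n$. Since $n>1$, it follows that $y(1)\leqslant R_0$ with $R_0$ independent of $w_0$.

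Also $y(t)\leqslant y(0)$ by \eqref{nu}. Applying \eqref{semi} with $R=R_0$ from time $1$, we obtain \eqref{ges} with $\omega=\lambda(\alpha)$. This rate is optimal by Theorem~\ref{th_loc}(iii).

\emph{Step 5: large data for $n\leqslant1$.} Let $\alpha$ be arbitrary, and let $\psi>0$ be the normalized eigenfunction for $\mu(\hat\alpha)$. Take $w_0=R\psi$ with $R>0$. Then $w\geqslant0$ by comparison. For $s\geqslant0$,
\[
N(x,s)\leqslant ks^n\leqslant\varepsilon s+K_\varepsilon ,
\]
where $\varepsilon>0$ is arbitrary if $n<1$, and $\varepsilon=k$ if $n=1$. Testing \eqref{weak} with $\psi$ and using the last inequality in \eqref{gprop}, we find that $m=\ip w\psi$ satisfies
\begin{equation}\label{large}
\dot m\geqslant-(\mu(\hat\alpha)+\varepsilon)m-K'_\varepsilon,\qquad m(0)=R=\|w_0\|,
\end{equation}
with $K'_\varepsilon$ independent of $R$. Since $m\leqslant\|w\|$, letting $R\to\infty$, and then $\varepsilon\to0$ if $n<1$, gives
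\[
\sup_{w_0\neq0\ \rm admissible}\frac{\|w(t)\|}{\|w_0\|}\geqslant e^{-\omega_G(\alpha)t}\qquad\text{for every }t\geqslant0 .
\]
This proves that $\omega_G$ is optimal for $n\leqslant1$. It also excludes global exponential stability for $n<1$ and $\alpha\geqslant1$.

If $n<1$ and $\alpha>1$, choose $\varepsilon=-\mu(\alpha)/2>0$ in \eqref{large}. Then $m(t)\to\infty$ for large $R$, so not all solutions tend to zero.

\emph{Step 6: $\alpha\geqslant\alpha_0$.} By Theorem~\ref{th_wp}(iii), the solution with $w_0=-\Cb$ satisfies $\|w(t)\|\geqslant\|\Cb\|$ for all $t$. This gives the remaining necessity statements.
\end{proof}

\begin{remark}
Theorem~\ref{th_glob} settles the case $\alpha=1$ raised in \cite{YZPB}. The steady state is then globally exponentially stable if $n\geqslant1$. If $n<1$, the decay is exponential on every bounded set of admissible data, but not globally in the sense of \eqref{ges}.
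\end{remark}

\begin{remark}
For the linear law with $\alpha<1$, the rate $\mu(\alpha)$ is the best global rate exactly when $n<1$. It is never the asymptotic rate of an individual solution, because $\lambda>\mu$. For the clipped law with $n\leqslant1$, no gain improves on the global rate of the open loop $\alpha=0$. For $n>1$, negative gains do improve it.
\end{remark}

\subsection{Motion of the edge of the dead zone}

\begin{theorem}\label{th_front}
Let $x_*<l$ and $\alpha<\alpha_1$. Let $w_0$ be admissible, and suppose that $\|w(t)\|\to0$, which is automatic if $\alpha\leqslant1$. Then $C(\cdot,t)$ vanishes near the outlet for all large $t$. The points
\[
x_-(t)=\inf\{x:C(x,t)=0\},\qquad x_+(t)=\sup\{x:C(x,t)>0\}
\]
satisfy
\[
x_\pm(t)=x_*+\bigl(c(w_0)\,\eta_*+o(1)\bigr)e^{-\lambda t},\qquad t\to\infty .
\]
\end{theorem}

\begin{proof}
Here $n<1$, so $\alpha<\alpha_1<\alpha_0$ and $C\geqslant0$. Write $\mathcal PU=U_t-DU_{xx}+vU_x+kU^n$.

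\emph{Step 1: for each $\zeta\in(0,l-x_*)$, we have $C=0$ on $[x_*+\zeta,l]$ for all large $t$.} Let $\beta=2/(1-n)$ and $Y(x)=\theta\,((x_*+\zeta-x)^+)^\beta$. Since $n\beta=\beta-2$, we have $DY''-vY'\leqslant\frac k2Y^n$ on $[x_*,l]$ if $\theta>0$ is small.

By \eqref{expansion}, there is $t_1$ such that $C\leqslant\theta\zeta^\beta$ on $[x_*,l]$ for $t\geqslant t_1$. Let $y\geqslant0$ solve $\dot y=-\frac k2y^n$ with $y(t_1)=\theta\zeta^\beta$. Then $\mathcal P(Y+y)\geqslant0$, and comparison on $[x_*,l]$ gives $C\leqslant Y+y$. The claim follows because $y$ vanishes after a finite time.

\emph{Step 2: barriers.} Put $P(s)=\Cb(x_*-s)$ for $0\leqslant s\leqslant x_*$, and $P(s)=0$ for $s<0$. This function is of class $C^2$, nondecreasing and convex, and $DP''+vP'=kP^n$.

Set $c_*=c\eta_*$, $B=|c_*|+1$, and $\Gamma=2\lambda/D$. Fix $\varepsilon\in(0,1)$, and choose $r>0$ so small that, with $x_1=x_*-r$,
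\[
3r\leqslant x_*,\qquad x_*+r<l,\qquad16\,\Gamma Br^2\leqslant\varepsilon,\qquad|c\,\eta(x_1)-c_*|\leqslant\varepsilon/2 .
\]
Let $t_0$ be large, and in particular such that $Be^{-\lambda t_0}\leqslant r/8$. For $t\geqslant t_0$, define
\[
E_1=e^{-\lambda t},\quad E_2=\tfrac r2e^{-2\lambda(t-t_0)},\quad E=BE_1+E_2,\quad h_\pm=c_*E_1\pm(\varepsilon E_1+E_2).
\]
Then $|h_\pm|\leqslant E\leqslant r$ and $|\dot h_\pm|,|\dot E|\leqslant2\lambda E$. On $[x_1,l]$, put
\[
U_\pm=P(\xi\mp\Gamma E\xi^2),\qquad\xi=(x_*+h_\pm(t)-x)^+,\qquad J=1\mp2\Gamma E\xi .
\]
Since $\xi\leqslant2r$, we have
\begin{equation}\label{bounds}
\Gamma\xi^2\leqslant\tfrac14,\qquad|J-1|\leqslant\tfrac14,\qquad\Gamma E\xi^2\leqslant\tfrac14(\varepsilon E_1+E_2).
\end{equation}
In particular, $U_\pm$ is well defined, is positive exactly where $\xi>0$, and vanishes near $x=l$. It is of class $C^2$ in $x$ and $C^1$ in $t$, because $P=P'=P''=0$ at $s=0$. Where $\xi>0$, differentiation gives
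\[
\mathcal PU_\pm=DP''\,(1-J^2)+vP'\,(1-J)+P'\,\bigl(\pm2D\Gamma E+\dot h_\pm J\mp\Gamma\dot E\xi^2\bigr).
\]
The first two terms are nonnegative for $U_+$ and nonpositive for $U_-$. So is the third, since $2D\Gamma E=4\lambda E$, while $|\dot h_\pm J|+\Gamma|\dot E|\xi^2\leqslant3\lambda E$ by \eqref{bounds}. Thus $\mathcal PU_-\leqslant0\leqslant\mathcal PU_+$.

\emph{Step 3: comparison.} Put $d_\pm=c_*E_1\pm\frac34(\varepsilon E_1+E_2)$. By \eqref{bounds},
\begin{equation}\label{shift}
U_+\geqslant P(x_*-x+d_+),\qquad U_-\leqslant P(x_*-x+d_-).
\end{equation}
At $x=x_1$, expansion \eqref{expansion} reads
\[
C(x_1,t)=P(r)+\bigl(c\,\eta(x_1)+o(1)\bigr)P'(r)E_1,\qquad P'(r)=p(x_1)>0 .
\]
For all large $t$, independently of $t_0$, this value lies between $P(r+(c_*-\frac34\varepsilon)E_1)$ and $P(r+(c_*+\frac34\varepsilon)E_1)$. By \eqref{shift}, if $t_0$ is large, then $U_-\leqslant C\leqslant U_+$ at $x=x_1$ for all $t\geqslant t_0$.

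At $t=t_0$, we have $d_+\geqslant r/4$ and $d_-\leqslant-r/4$. By \eqref{expansion} and Step 1, we may assume that $\|w(t_0)\|_\infty\leqslant P(r/8)$ and that $C(x,t_0)=0$ for $x\geqslant x_*+r/8$. Convexity gives $P(s+r/4)-P(s)\geqslant P(r/8)$ for $-r/8\leqslant s\leqslant r$. Together with $C\geqslant0$, these facts imply
\[
P(x_*-x-r/4)\leqslant C(x,t_0)\leqslant P(x_*-x+r/4),\qquad x\in[x_1,l].
\]
So $U_-\leqslant C\leqslant U_+$ also at $t=t_0$, and by comparison on $[x_1,l]\times[t_0,\infty)$.

For large $t$, we have $C>0$ on $[0,x_1]$ by \eqref{expansion}. Therefore
\[
x_*+h_-(t)\leqslant x_-(t)\leqslant x_+(t)\leqslant x_*+h_+(t).
\]
Since $e^{\lambda t}h_\pm(t)\to c_*\pm\varepsilon$ and $\varepsilon$ is arbitrary, the theorem follows.
\end{proof}

\section{Numerical example}

We evaluate the constants for the parameters used in \cite{YZB}: $k=0.001$, $v=0.01$, $l=1$, and $Pe=vl/D=4$. The values below come from scalar equations, and no simulation is involved.

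For $\alpha\leqslant\frac12$, the substitution $\psi=e^{vx/(2D)}y$, as in \cite{YZPB}, gives
\[
\mu(\alpha)=\frac{v^2}{4D}+\frac{D\vartheta^2}{l^2},\qquad
\vartheta=\arctan\frac{Pe\,(\frac12-\alpha)}{\vartheta}+\arctan\frac{Pe}{2\vartheta},\quad\vartheta>0 .
\]

\begin{table}[h]
\centering
\caption{Decay rates for different gains}
\smallskip
\begin{tabular}{|l|ccc|}
\hline
$\alpha$ & $0$ & $1/4$ & $1/2$\\
\hline
bound $v^2/(16D)$ of \cite{YZB} & $0.0025$ & $0.0025$ & $0.0025$\\
best global rate for $n<1$, $\mu(\alpha)$ & $0.0174$ & $0.0157$ & $0.0129$\\
best global rate for $n=1$, $\lambda(\alpha)$ & $0.0184$ & $0.0167$ & $0.0139$\\
\hline
\end{tabular}
\end{table}

For $n>1$, definition \eqref{lambda} gives
\[
kn\,\Cb(l)^{n-1}\leqslant\lambda(\alpha)-\mu(\alpha)\leqslant kn\,\Cb(0)^{n-1}.
\]
The gap is small for slow reactions, which is consistent with the closeness of the computed rates to $\mu(\alpha)$ in \cite{YZPB}. The initial deviation used in \cite[Section 5]{YZB} is positive. By Theorem~\ref{th_loc}(iii), its decay rate is exactly $\lambda(\alpha)$, for every $n$ and every $\alpha\in[0,\frac12]$.

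For $n=1$, solving the linear steady-state problem gives
\[
\alpha_G=\frac{(\varkappa+1)^2-(\varkappa-1)^2e^{-\varkappa Pe}}{2\bigl[(\varkappa+1)+(\varkappa-1)e^{-\varkappa Pe}\bigr]},\qquad\varkappa=\sqrt{1+4Dk/v^2}.
\]
Thus $\alpha_G\approx1.024$ for $k=0.001$, $\alpha_G\approx5.5$ for $k=1$, and $\alpha_G\to\infty$ as $k\to\infty$. For $n=\frac12$ and $k=0.001$, Remark~\ref{rem_dz} guarantees a dead zone whenever $\ub\leqslant2\cdot10^{-4}$.

\section{Conclusion}

For the isothermal DFTR under the feedback laws \eqref{laws}, we have determined the stabilizing gains and the optimal decay rates for every reaction order. If $n\geqslant1$, the reaction extends global exponential stability beyond $\alpha=1$, up to the ratio $\ub/\Cb(0)$. If $n<1$, the reaction is negligible at high concentrations, so it changes neither the global threshold nor the global rate. It still accelerates each convergent solution, and the eigenvalue $\lambda(\alpha)$ also governs the edge of the dead zone.

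We have not described the region of attraction for gains at which stability is only local. The behavior of small solutions at $\alpha=\alpha_1$, beyond the failure of exponential stability, and the non-isothermal model also remain to be studied.

\end{document}
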